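\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{algorithmic,algorithm}
\usepackage{times}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corr}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Universal MMSE Filtering Against Arbitrary Filters\\ With Polylogarithmic Adaptive Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An arbitrary bounded signal is observed for $T$ steps through additive i.i.d.\ noise of known density, and must be estimated causally under squared error. Logarithmic regret is known to be achievable against linear filters of fixed length. We study the regret against $N$ \emph{arbitrary} causal filters, which may be nonlinear, discontinuous, time-varying and of unbounded memory, and prove the following.
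\begin{enumerate}
\item For every noise density, the minimax regret is characterized by an extremal problem that involves a single observation.
\item The adaptive regret is $O(\log(NT)\log^2T(\log\log T)^2)$ whenever the density is within a constant factor of $e^{-V}$, with $V$ convex and $V'$ Lipschitz. This covers tails from Laplace to Gaussian. The density may be discontinuous and its characteristic function may vanish.
\item This range is sharp. Polylogarithmic regret holds uniformly over the densities within a factor of two of $c_\beta e^{-|y|^\beta}$ if and only if $1\le\beta\le2$, and we determine the growth of the regret for all other $\beta$. For every bounded density of compact support, the regret is $\tilde\Theta(\sqrt{T\log N})$ once the signal range is six times the noise range.
\end{enumerate}
\end{abstract}

\section{Introduction}

A filter receives noisy samples $y_t=x_t+\nu_t$ one at a time, and must estimate each $x_t$ as soon as $y_t$ arrives. A \emph{universal} filter does this without a model of the signal. On every bounded signal, its total squared error should be close to that of the best member of a reference class, and the difference is called its regret. Moon and Weissman \cite{MW} achieved logarithmic regret against linear filters of a fixed order. Garber and Hazan \cite{GH} achieved it on all time intervals simultaneously, that is, with logarithmic \emph{adaptive} regret.

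Linear filters can be a weak benchmark. When the signal is sparse, quantized or piecewise constant, or when the noise is not Gaussian, good filters are nonlinear. One would like to compete with thresholding rules, median filters, hidden Markov filters, neural networks, or any other list of candidates. If $x_t$ were revealed after each step, then any $N$ filters could be matched with regret $O(\log N)$ \cite{Vovk}. In filtering it is never revealed, so the algorithm does not see its own loss or that of any competitor. This paper determines what that costs.

We first show that the cost is a factor $\Lambda_n(\varphi)$, which depends on the noise density $\varphi$ and on $n\approx T/\log N$, and is defined in terms of one observation. We then evaluate this factor, with the results below.

\begin{center}
\begin{tabular}{l|l}
noise density & minimax regret divided by $\log N$\\\hline
comparable to $e^{-|y|^\beta}$, \ $0<\beta<1$ & $\tilde\Theta(n^{\alpha(\beta)})$, with $\alpha(\beta)>0$ explicit\\
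comparable to $e^{-|y|^\beta}$, \ $1\le\beta\le2$ & $O((\log n\,\log\log n)^2)$\\
comparable to $e^{-|y|^\beta}$, \ $\beta>2$ & $\exp\big(\Theta((\log n)^{1-2/\beta})\big)$\\
bounded, with compact support & $\tilde\Theta(\sqrt n)$
\end{tabular}
\end{center}

The first three rows refer to the worst density in the class. The last holds for each density, provided that the signal range is at least six times the noise range.

The second row is our main result. For such noise, the absence of clean data costs only a polylogarithmic factor, with no smoothness assumption on the filters or on the density. By comparison, deconvolution under Gaussian noise converges only at a logarithmic rate \cite{JFan}. The proof rests on an inequality for convolutions (Lemma \ref{lem:conv}): if $\Delta$ is a compactly supported signed measure and $\Delta*\varphi$ is small, then $(x\Delta)*\varphi$ is almost as small, even if $\Delta$ itself is not.

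The last row shows that bounded noise, which is the setting of \cite{MW,GH}, is much harder than Gaussian noise. Under it, two nonlinear filters can force regret of order $\sqrt T$.

Our results concern regret, and we make no claim about running time. The algorithm solves $N$ convex feasibility problems in each step.

\subsection{Related Work}

The algorithms of \cite{MW,GH,Moon} use an unbiased estimate of the loss, which is available because the reference filters are linear. For finite alphabets and invertible channels, every filter has such an estimate. Weissman et al.\ \cite{WOWSM} used this to reduce filtering to prediction, which gives regret of order $\sqrt T$. For real-valued signals, Sivaramakrishnan and Weissman \cite{SW} proved asymptotic optimality against sliding-window denoisers by estimating the output density and inverting the channel. We know of no earlier polylogarithmic regret bound against arbitrary filters of a real-valued signal.

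Stein's risk estimate \cite{Stein} applies to Gaussian noise and weakly differentiable estimators. Related identities for other noise laws are studied in \cite{RS,Torres}. In empirical Bayes theory, Jiang and Zhang \cite{JZ} bounded the distance between two posterior means by the Hellinger distance between the laws of the observations. Chen and Wu \cite{CW} found the sharp form of this bound for bounded priors, by comparing the same two integrals that define $\Lambda_n$ below. Both arguments are specific to Gaussian noise. For exactly Gaussian noise, the inequality of \cite{CW} has a better logarithmic factor than our general one.

The duality between two-point lower bounds and nearly unbiased estimators goes back to Donoho and Liu \cite{DL}; see also \cite{JN,PW}. In online learning, loss estimates are chosen by a minimax argument in \cite{LS,FRSS}. Lemma \ref{lem:transform} applies these ideas to filtering. Our weights follow the Prod update \cite{CMS} with fixed share \cite{HW}. The proof of Lemma \ref{lem:conv} uses two classical devices, Landau's estimate for a logarithmic derivative and Peetre's maximal function.

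\section{Preliminaries}

\subsection{Problem Setting}

The signal $x_1,\dots,x_T$ is an arbitrary sequence in $[-B,B]$. The observations are $y_t=x_t+\nu_t$, where the $\nu_t$ are i.i.d.\ with density $\varphi$. A \emph{filter} $f$ is a sequence of measurable maps $f_t:\R^t\to[-B,B]$. Restricting the range loses nothing, since clipping can only reduce the error.

An algorithm is given $B$, $T$, $\varphi$ and filters $f^1,\dots,f^N$. It outputs $\hat x_t$ after seeing $y_1,\dots,y_t$. Its regret on an interval $I\subseteq[T]$ is
\[
\max_{i\le N}\ \E\sum_{t\in I}\Big[(x_t-\hat x_t)^2-\big(x_t-f^i_t(y_1,\dots,y_t)\big)^2\Big].
\]
The \emph{regret} is this quantity for $I=[T]$, and the \emph{adaptive regret} \cite{HS} is its maximum over $I$. The minimax regret is
\[
\Reg_\varphi(T,N)=\sup_{f^1,\dots,f^N}\ \inf_{\text{algorithms}}\ \sup_{x_1,\dots,x_T}\ \text{regret}.
\]
It is nonnegative, as the zero signal and zero filters show. We assume $2\le N\le2^T$, because for larger $N$ the trivial bound $4B^2T$ is already $O(B^2\log N)$. Throughout,
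\[
k=\lfloor\log_2N\rfloor,\qquad n=\lfloor T/k\rfloor .
\]
We write $\E_xh=\int h(y)\varphi(y-x)\,dy$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute in Theorem \ref{thm:char} and its proof. Elsewhere they may depend on $B$ and on the assumptions about the noise, but never on $T$ or $N$.

In \cite{MW,GH} only the variance of the noise is known. Against nonlinear filters this is not enough. Take two different zero-mean densities $\varphi_1,\varphi_2$ on $[-B,B]$ with equal variance, and draw the signal i.i.d.\ from one and the noise from the other. Swapping them preserves the law of the observations and changes the posterior mean from $m(y)$ to $y-m(y)$. These agree only if the characteristic functions satisfy $\hat\varphi_1'\hat\varphi_2=\hat\varphi_1\hat\varphi_2'$, which by analyticity forces $\varphi_1=\varphi_2$. So in one of the two cases the regret against these two filters is linear. Theorem \ref{thm:char} will show that approximate knowledge of $\varphi$ suffices.

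\subsection{The Price of Noise}

Call $(M,\Delta)$ an \emph{admissible pair} if $M$ is a probability measure on $[-B,B]$ and $\Delta$ is a signed measure with $|\Delta|\le M$. Write $x\Delta$ for the measure $x\,\Delta(dx)$, and set
\[
p=M*\varphi,\qquad p_\Delta=\Delta*\varphi,\qquad q_\Delta=(x\Delta)*\varphi .
\]
Note that $|p_\Delta|\le p$ and $|q_\Delta|\le Bp$. With the convention $0/0=0$, define
\begin{equation}\label{eq:Lambda}
\chi=\int\frac{p_\Delta^2}{p},\qquad \gamma=\int\frac{q_\Delta^2}{p},\qquad
\Lambda_n=\Lambda_n(\varphi)=\sup_{(M,\Delta)}\frac{\gamma}{\chi+1/n}.
\end{equation}
Think of $\Delta$ as a perturbation of the prior $M$. Then $\chi$ measures how visible it is in one observation, and $\gamma$ measures how much it moves the numerator of the posterior mean. The sequence $\Lambda_n$ is nondecreasing, and
\[
B^2/2\le\Lambda_n\le nB^2,
\]
where the lower bound comes from taking $M=\Delta$ to be the point mass at $B$.

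\section{A Multiplicative Weights Filter}

The difference between the losses of two filters contains one unobservable term, of the form $x\,h(y)$. The next lemma supplies an observable substitute $\hat h(y)$. Its bias and second moment are both bounded in terms of $\E_xh^2$, so the curvature of the squared loss can pay for them.

\begin{lemma}\label{lem:transform}
Let $\Lambda=\Lambda_n$. For every measurable $h:\R\to[-2B,2B]$ there is a function $\hat h$ with $|\hat h|\le16\Lambda$ such that, for all $|x|\le B$,
\begin{equation}\label{eq:transform}
\big|\E_x\hat h-x\,\E_xh\big|+\frac{\E_x\hat h^2}{32\Lambda}\ \le\ \frac{\E_xh^2}{32}+\frac{9\Lambda}{n}.
\end{equation}
The map $h\mapsto\hat h$ can be chosen measurable.
\end{lemma}

Algorithm \ref{alg} uses $\hat h$ to score each filter against the current mixture.

\begin{algorithm}
\caption{MWFilter}\label{alg}
\begin{algorithmic}[1]
\STATE Input: filters $f^1,\dots,f^N$, density $\varphi$, range $B$, horizon $T$.
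\STATE Let $\eta=1/(512\Lambda_n)$, and $w_1^i=1/N$ for all $i$.
\FOR{$t=1,\dots,T$}
\STATE $g(\cdot)\leftarrow\sum_iw_t^i\,f_t^i(y_1,\dots,y_{t-1},\cdot)$.
\STATE $h_i(\cdot)\leftarrow f_t^i(y_1,\dots,y_{t-1},\cdot)-g(\cdot)$ for all $i$.
\STATE Observe $y_t$ and output $\hat x_t=g(y_t)$.
\STATE $z_i\leftarrow2\hat h_i(y_t)-2h_i(y_t)g(y_t)-\frac12h_i(y_t)^2$ for all $i$.
\STATE $\tilde w_{t+1}^i\leftarrow w_t^i(1+\eta z_i)\big/\big(1+\eta\sum_jw_t^jz_j\big)$ for all $i$.
\STATE $w_{t+1}^i\leftarrow(T\tilde w_{t+1}^i+1/N)/(T+1)$ for all $i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:char}
There are absolute constants $c,C>0$ such that, for every noise density $\varphi$,
\[
c\,(\Lambda_n-2B^2)\log N\ \le\ \Reg_\varphi(T,N)\ \le\ C\Lambda_n\log N .
\]
Algorithm \ref{alg} attains the upper bound and has adaptive regret at most $C\Lambda_n\log(NT)$, even if each $x_t$ is chosen as a function of $y_1,\dots,y_{t-1}$. If the true noise density is $\tilde\varphi$ instead of $\varphi$, both guarantees hold with the additional term $C\Lambda_nTH^2$, where $H^2=\int(\sqrt\varphi-\sqrt{\tilde\varphi})^2$.
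\end{theorem}

\begin{corr}\label{cor:consistent}
For every fixed noise density, $\Reg_\varphi(T,N)=o(T)$ whenever $\log N=o(T)$.
\end{corr}

Thus $B^2+\Reg_\varphi(T,N)/\log N$ equals $\Lambda_n$ up to absolute constants. The last part of the theorem allows $\varphi$ to be an estimate obtained from a separate training sequence. The theorem and the corollary are proved in Appendix \ref{app:char}. Here we prove the lemma.

\begin{proof}[Proof of Lemma \ref{lem:transform}]
Let $\mathcal K$ be the ball of radius $16\Lambda$ in $L^\infty(\R)$, which is convex and weak-$*$ compact. For $g\in\mathcal K$ and a finitely supported law $\pi$ of a pair $(x,s)\in[-B,B]\times\{\pm1\}$, let
\[
\Psi(g,\pi)=\int\Big[s\,(\E_xg-x\E_xh)+\frac{\E_xg^2}{32\Lambda}-\frac{\E_xh^2}{32}\Big]\,d\pi(x,s).
\]
Fix $\pi$. Let $M$ be the law of $x$, and let $\Delta(A)=\int s\one_{x\in A}\,d\pi$. This is an admissible pair, and
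\[
\Psi(g,\pi)=\int\Big(g\,p_\Delta+\frac{g^2p}{32\Lambda}\Big)+\int\Big(-h\,q_\Delta-\frac{h^2p}{32}\Big).
\]
The function $g=-16\Lambda p_\Delta/p$ lies in $\mathcal K$ and makes the first integral equal to $-8\Lambda\chi$. Completing the square shows that the second is at most $8\gamma$. By \eqref{eq:Lambda}, $\min_g\Psi(g,\pi)\le8\Lambda/n$.

We now use the minimax theorem of \cite{KFan}: $\min_g\sup_\pi\Psi=\sup_\pi\min_g\Psi$ if $g$ ranges over a compact convex set on which $\Psi$ is convex and lower semicontinuous, and $\pi$ ranges over a convex set on which $\Psi$ is concave. These conditions hold, since $\E_xg$ is weak-$*$ continuous and $\E_xg^2=\sup_{v\in L^\infty}\E_x(2gv-v^2)$. Hence a single $g$ works for all $(x,s)$. This is \eqref{eq:transform} with $8$ in place of $9$.

Finally, the translates $\varphi(\cdot-x)$, $|x|\le B$, form a compact subset of $L^1$. So the functions $h$ have a countable dense subset for the pseudometric $\sup_{|x|\le B}\E_x|h-h'|$. Assign to $h$ the solution for the first member of this subset within distance $\Lambda/(2Bn)$. This choice is measurable and costs at most $\Lambda/n$.
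\end{proof}

\section{Polylogarithmic Regret for Regular Noise}

Call a density $\varphi$ \emph{regular} if
\begin{equation}\label{eq:regular}
\kappa^{-1}e^{-V}\le\varphi\le\kappa e^{-V}
\end{equation}
for some $\kappa\ge1$ and some convex $V:\R\to\R$ with Lipschitz derivative. Gaussian, Laplace and logistic densities are regular, and so are finite mixtures of centered Gaussians. Regularity survives multiplication by any measurable function bounded between positive constants. It also survives the addition of an independent bounded variable (Claim \ref{cl:closure}). For example, Gaussian noise plus uniform noise is regular, although its characteristic function has infinitely many real zeros.

\begin{theorem}\label{thm:regular}
If $\varphi$ is regular, then $\Lambda_n=O((\log n\,\log\log n)^2)$, with a constant that depends only on $B$, $V$ and $\kappa$. Consequently, against any $N$ filters, Algorithm \ref{alg} has regret $O(\log N\log^2T(\log\log T)^2)$ and adaptive regret
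\[
O\big(\log(NT)\log^2T\,(\log\log T)^2\big).
\]
\end{theorem}

\begin{corr}\label{cor:classes}
\begin{enumerate}
\item Let $\varphi$ be regular. Let $\{f^v:v\in[0,1]^K\}$ be filters with $|f_t^v-f_t^{v'}|\le G\|v-v'\|_\infty$, where $G\ge1$. Then adaptive regret $O(K\log(GT)\log^2T(\log\log T)^2)$ is achievable against this family.
\item Let the noise be the sum of a nondegenerate Gaussian and an independent bounded variable, and fix $d$. Then adaptive regret $O(\log^{d+3}T(\log\log T)^2)$ is achievable against the class of all measurable functions of $(y_t,\dots,y_{t-d+1})$, uniformly over fixed signals.
\end{enumerate}
\end{corr}

The second part replaces the linear filters of order $d$ in \cite{MW,GH} by all filters of order $d$.

To bound $\Lambda_n$ we must bound $q_\Delta$ by $p_\Delta$. If $a$ and $b$ are the Laplace transforms of $\Delta$ and $\varphi$, this means bounding $a'b$ by $ab$. Dividing by $b$ would be deconvolution, and $b$ may be tiny or zero. We write $a'b=(a'/a)\,ab$ instead. The ratio $a'/a$ is large only near zeros of $a$. These are also zeros of $ab$, and Jensen's formula limits how many of them can lie near a point where $ab$ is large. This leads to the following unweighted inequality.

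\begin{lemma}\label{lem:conv}
Let $R\ge1$ and $L\ge10$. Let $\rho$ be a measurable function with $|\rho(y)|\le e^{-|y|/R}$, and let $\Delta$ be a signed measure on $[-B,B]$ of total variation at most $1$. Then
\[
\|(x\Delta)*\rho\|_2\le C\,R\,L\log L\,\Big(\|\Delta*\rho\|_2+\sqrt R\,e^{-L}\Big),
\]
where $C$ depends only on $B$.
\end{lemma}

\begin{proof}
After dividing $x$ and $y$ by $2R$, it suffices to prove the bound with $R=1$ under the assumption $|\rho(y)|\le e^{-2|y|}$. For $|\Re z|<2$ let
\[
a(z)=\int e^{zx}\,d\Delta(x),\qquad b(z)=\int e^{zy}\rho(y)\,dy,\qquad F=ab .
\]
The transforms of $\Delta*\rho$ and $(x\Delta)*\rho$ are $F$ and $a'b$. We may assume $F\not\equiv0$, since otherwise $a\equiv0$ or $b\equiv0$. Let $\|\cdot\|_{(\tau)}$ be the $L^2$ norm on the line $\Re z=\tau$, and put $\epsilon=\|F\|_{(0)}+e^{-L}$. By Plancherel's theorem, we need to show that $\|a'b\|_{(0)}\le C\epsilon L\log L$.

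\emph{Step 1: a maximal function.} For $|\tau|\le1$ we have $|a|\le A:=e^B$ on $\Re z=\tau$, and $\|b\|_{(\tau)}\le C$. So $\|F\|_{(\pm1)}\le C\le Ce^L\epsilon$. By Plancherel's theorem and H\"older's inequality, $\|F\|_{(\tau)}$ is log-convex in $\tau$. Therefore $\|F\|_{(\tau)}\le C\epsilon e^{L|\tau|}$ for $|\tau|\le1$. Define
\[
F^*(\xi)=\max_{|z|\le1/2}|F(i\xi+z)|\,e^{-2L|z|}.
\]
The mean value inequality for $|F|^2$ on discs of radius $1/L$ gives
\[
F^*(\xi)^2\le CL^2\int_{|w|\le1}|F(i\xi+w)|^2e^{-4L|w|}\,d^2w .
\]
Integrating over $\xi\in\R$, we obtain
\begin{equation}\label{eq:max}
\|F^*\|_2^2\le CL^2\epsilon^2\int_{\mathbb C}e^{-2L|w|}\,d^2w\le C\epsilon^2 .
\end{equation}

\emph{Step 2: the zeros.} Fix $\xi$ with $F(i\xi)\ne0$, which excludes only countably many values. Write $|F(i\xi)|=e^{-s}F^*(\xi)$, so that $s\ge0$. Let $i\xi+z_j$ be the zeros of $F$, listed with multiplicity. By Jensen's formula,
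\begin{equation}\label{eq:jensen}
\sum_{|z_j|<r}\log\frac{r}{|z_j|}\le s+2Lr\qquad(0<r\le1/2).
\end{equation}
Using the radius $er$, we see that for $r\le1/8$ at most $s+6Lr$ zeros satisfy $|z_j|\le r$. Summing over dyadic annuli gives
\[
\sum_{1/L<|z_j|<1/8}\frac1{|z_j|}\le C(sL+L\log L).
\]
Suppose that $J$ zeros satisfy $|z_j|\le1/L$. By \eqref{eq:jensen} with $r=2/L$, the product of the $J$ numbers $2/(L|z_j|)$ is at most $e^{s+4}$. Each is at least $2$, so each is at most $2^{1-J}e^{s+4}$. These zeros therefore contribute at most $J2^{-J}e^{s+4}L\le e^{s+4}L$ to the sum of the $1/|z_j|$. Altogether,
\begin{equation}\label{eq:zeros}
|F(i\xi)|\sum_{|z_j|<1/8}\frac1{|z_j|}\le CL\log L\cdot F^*(\xi).
\end{equation}

\emph{Step 3: the logarithmic derivative.} On the disc $|z|<1/8$, factor $a(i\xi+z)$ as a finite Blaschke product times a zero-free function $g(z)$. Then $|g|\le A$ and $|g(0)|\ge|a(i\xi)|$. The Blaschke factor of a zero $z_j$ has logarithmic derivative of modulus at most $1/|z_j|$ at the origin. The function $\log(A/|g|)$ is harmonic and nonnegative, so Harnack's inequality gives $|g'(0)/g(0)|\le16\log(A/|g(0)|)$. Every zero of $a$ is a zero of $F$. Hence, at the point $i\xi$,
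\[
|a'b|\le|F|\sum_{|z_j|<1/8}\frac1{|z_j|}+16\,|b|\,|a|\log\frac A{|a|}.
\]
For $t>0$ we have $t\log(A/t)=Lt+t\log(Ae^{-L}/t)\le Lt+Ae^{-L}$. With \eqref{eq:zeros}, this yields
\[
|a'(i\xi)b(i\xi)|\le CL\log L\cdot F^*(\xi)+16Ae^{-L}|b(i\xi)| .
\]
Taking $L^2$ norms and applying \eqref{eq:max} completes the proof.
\end{proof}

The integrals in \eqref{eq:Lambda} carry the weight $1/p$. Exponential weights distribute over convolution, so Lemma \ref{lem:conv} extends to them. For regular noise, $1/p$ turns out to be comparable to a sum of exponentials on the relevant range, whatever the prior. Appendix \ref{app:regular} carries this out and proves the theorem and the corollary.

\section{Heavier and Lighter Tails}

Regularity excludes tails heavier than Laplace and tails lighter than Gaussian. Neither exclusion can be dropped. Let $\varphi_\beta(y)=c_\beta e^{-|y|^\beta}$ be the generalized Gaussian density, and let $\mathcal N_\beta$ be the set of densities $\varphi$ with $\varphi_\beta/2\le\varphi\le2\varphi_\beta$. Define
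\[
\Gamma_\beta=\sup_{\varphi\in\mathcal N_\beta}\frac{\Reg_\varphi(T,N)}{\log N},\qquad
\alpha(\beta)=\begin{cases}2^{-1/(1-\beta)},&0<\beta\le1/2,\\(1-\beta)\beta^{\beta/(1-\beta)},&1/2\le\beta<1.\end{cases}
\]

\begin{theorem}\label{thm:phase}
Fix $B,\beta>0$. The following hold for all sufficiently large $n$.
\begin{enumerate}
\item If $\beta<1$, then $c\,n^{\alpha(\beta)}\le\Gamma_\beta\le n^{\alpha(\beta)}(\log n)^C$.
\item If $1\le\beta\le2$, then $\Gamma_\beta\le C(\log n\,\log\log n)^2$. Moreover, $\Gamma_1\ge c\log^2n$.
\item If $\beta>2$, then $\exp\big(c(\log n)^{1-2/\beta}\big)\le\Gamma_\beta\le\exp\big(C(\log n)^{1-2/\beta}\big)$.
\end{enumerate}
\end{theorem}

In particular, the bound on $\Lambda_n$ in Theorem \ref{thm:regular} is tight up to the factor $(\log\log n)^2$. The lower bounds above concern the worst member of $\mathcal N_\beta$, which may depend on $n$, and not $\varphi_\beta$ itself. For bounded noise we prove a lower bound for each individual density.

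\begin{theorem}\label{thm:bounded}
Let $\varphi$ be any bounded density supported in $[-B/6,B/6]$. For all sufficiently large $n$,
\[
c\sqrt{T\log N}\le\Reg_\varphi(T,N)\le C\sqrt{T\log N}\,\log n\,\log\log n .
\]
The upper bound holds for every bounded density of compact support.
\end{theorem}

The lower bounds in Theorem \ref{thm:phase} share one construction. We place a kernel $\rho$ of our choice inside the noise density at a high frequency. A perturbation of the prior at that frequency is then seen only through $\rho$.

\begin{lemma}\label{lem:embed}
Let $M$ be a probability measure on $[-B,B]$, and let $p_0=M*\varphi_\beta$. Let $u,\rho$ be functions with $|u(x)|\,dx\le M$ and $|\rho|\le\varphi_\beta/3$. Put
\[
\chi_0=\int\frac{(u*\rho)^2}{p_0},\qquad\gamma_0=\int\frac{((xu)*\rho)^2}{p_0}.
\]
Then $\sup_{\varphi\in\mathcal N_\beta}\Lambda_n(\varphi)\ge c\,\gamma_0/(\chi_0+1/n)$.
\end{lemma}

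\begin{proof}
Let $\varphi(y)=(\varphi_\beta(y)+\rho(y)\cos\omega y)/Z$, where $Z\in[2/3,4/3]$ is the normalizing constant. Then $\varphi\in\mathcal N_\beta$ and $p_0/2\le p\le2p_0$. Let $\Delta=u(x)\cos(\omega x)\,dx$. Since $2\cos(\omega x)\cos(\omega(y-x))=\cos\omega y+\cos(\omega(y-2x))$, the Riemann--Lebesgue lemma gives, for each $y$,
\[
Zp_\Delta(y)=\tfrac12\cos(\omega y)\,(u*\rho)(y)+o(1)\qquad(\omega\to\infty).
\]
The error is bounded by $2p_0(y)$. By dominated convergence and the Riemann--Lebesgue lemma again, $Z^2\int p_\Delta^2/p_0\to\chi_0/8$. In the same way, $Z^2\int q_\Delta^2/p_0\to\gamma_0/8$. Now apply \eqref{eq:Lambda}.
\end{proof}

Appendix \ref{app:tails} contains the remaining arguments for both theorems.

\appendix

\section{Proof of Theorem \ref{thm:char} and Corollary \ref{cor:consistent}}\label{app:char}

Write $\Lambda=\Lambda_n$, and recall that $B^2\le2\Lambda$. Let $\tilde\E_x$ denote expectation under the true density $\tilde\varphi(\cdot-x)$. The case of known noise is $H=0$.

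\begin{claim}\label{cl:robust}
With $\delta=C\Lambda(1/n+H^2)$, the function $\hat h$ of Lemma \ref{lem:transform} satisfies, for all $|x|\le B$,
\[
\big|\tilde\E_x\hat h-x\tilde\E_xh\big|+\frac{\tilde\E_x\hat h^2}{128\Lambda}\le\frac{\tilde\E_xh^2}{8}+\delta .
\]
\end{claim}

\begin{proof}
Write $\sqrt{\tilde\varphi}=\sqrt\varphi+(\sqrt{\tilde\varphi}-\sqrt\varphi)$ and square. For every bounded $f$ this gives
\[
|\tilde\E_xf-\E_xf|\le2H\sqrt{\E_xf^2}+\|f\|_\infty H^2,\qquad\tilde\E_xf^2\le2\E_xf^2+2\|f\|_\infty^2H^2,
\]
and the same holds with the two densities exchanged. Using $|\hat h|\le16\Lambda$, $|h|\le2B$ and the AM--GM inequality,
\begin{align*}
|\tilde\E_x\hat h-x\tilde\E_xh|&\le|\E_x\hat h-x\E_xh|+\frac{\E_x\hat h^2}{64\Lambda}+\frac{\E_xh^2}{32}+C\Lambda H^2,\\
\frac{\tilde\E_x\hat h^2}{128\Lambda}&\le\frac{\E_x\hat h^2}{64\Lambda}+C\Lambda H^2 .
\end{align*}
Add these, apply \eqref{eq:transform}, and use $\E_xh^2/16\le\tilde\E_xh^2/8+C\Lambda H^2$.
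\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:char}]
Fix $t$ and condition on $y_1,\dots,y_{t-1}$. This fixes $x=x_t$, the weights $w_t^i$, and the functions $g$ and $h_i$. Put
\[
s_i=\tilde\E_xh_i^2,\qquad e_i=\tilde\E_x\hat h_i-x\tilde\E_xh_i .
\]
The expected regret of this step against filter $i$ is
\[
r_i=\tilde\E_x\big[(x-g)^2-(x-g-h_i)^2\big]=2\tilde\E_x[h_i(x-g)]-s_i .
\]
Hence $\tilde\E_xz_i=r_i+s_i/2+2e_i$. Since $\sum_jw_t^jh_j=0$, we have $\sum_jw_t^jr_j=-\sum_jw_t^js_j$. Claim \ref{cl:robust} then gives
\begin{equation}\label{eq:avg}
\sum_jw_t^j\,\tilde\E_xz_j=\sum_jw_t^j\,(2e_j-s_j/2)\le2\delta .
\end{equation}
Next, $|2h_ig+h_i^2/2|\le3B|h_i|$. Therefore $|z_i|\le44\Lambda$ and $\tilde\E_xz_i^2\le8\tilde\E_x\hat h_i^2+36\Lambda s_i$. With $\eta=1/(512\Lambda)$, Claim \ref{cl:robust} gives
\begin{equation}\label{eq:single}
\tilde\E_x[z_i-\eta z_i^2]\ge r_i+\frac{s_i}4-2\Big(|e_i|+\frac{\tilde\E_x\hat h_i^2}{128\Lambda}\Big)\ge r_i-2\delta .
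\end{equation}
We have $|\eta z_j|\le1/2$ for all $j$, and $v-v^2\le\log(1+v)\le v$ for $|v|\le1/2$. So \eqref{eq:avg} and \eqref{eq:single} imply
\[
r_i\le\frac1\eta\,\tilde\E_x\log\frac{\tilde w_{t+1}^i}{w_t^i}+4\delta\le\frac1\eta\Big(\tilde\E_x\log\frac{w_{t+1}^i}{w_t^i}+\frac1T\Big)+4\delta .
\]
Take expectations and sum over an interval that starts at time $t_0$. The logarithms telescope, so the regret against filter $i$ on the interval is at most
\[
512\Lambda\big(\E\log(1/w_{t_0}^i)+1\big)+4T\delta .
\]
The stated bounds follow from $w_1^i=1/N$, $w_{t_0}^i\ge1/(N(T+1))$ and $T/n\le2k$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:char}]
Fix an admissible pair and write $\Delta=uM$ with $|u|\le1$. Let $X\sim M$ and $Y=X+\nu$. Put
\[
\bar u=\E u(X),\qquad m=\E[X|Y],\qquad v=\E[u(X)|Y],\qquad r=\E[Xu(X)|Y],
\]
viewing the last three as functions of $Y$. Then $\chi=\E v^2$ and $\gamma=\E r^2$. Let $\tau=(44(n\chi+1))^{-1/2}\le1/2$, and consider the two priors $G_\pm=(1\pm\tau u)M/(1\pm\tau\bar u)$. Their observation densities and posterior means are
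\[
p_\pm=p\,\frac{1\pm\tau v}{1\pm\tau\bar u}\ge\frac p3,\qquad m_\pm=\frac{m\pm\tau r}{1\pm\tau v}.
\]
Subtracting, we find
\[
p_+-p_-=p\,\frac{2\tau(v-\bar u)}{1-\tau^2\bar u^2},\qquad m_+-m_-=\frac{2\tau(r-mv)}{1-\tau^2v^2}.
\]
The first identity gives $\mathrm{KL}(p_+\|p_-)\le\int(p_+-p_-)^2/p_-\le22\tau^2\chi\le1/(2n)$. The second, with $(r-mv)^2\ge r^2/2-B^2v^2$, gives
\[
S:=\int(m_+-m_-)^2\min(p_+,p_-)\ge\tfrac23\tau^2(\gamma-2B^2\chi).
\]

Divide the first $kn$ steps into $k$ blocks of length $n$. For each $\sigma\in\{+,-\}^k$, take the filter that outputs $m_{\sigma_j}(y_t)$ in block $j$. There are $2^k\le N$ such filters. Draw $\sigma$ uniformly, and draw the signal in block $j$ i.i.d.\ from $G_{\sigma_j}$. In any remaining steps, let the signal and all filters be zero.

At a time $t$ in block $j$, the expected excess loss of an algorithm over filter $\sigma$ is $\E(\hat x_t-m_{\sigma_j}(y_t))^2$. By Pinsker's inequality, the laws of $(y_1,\dots,y_{t-1})$ under the two values of $\sigma_j$ are within $1/2$ in total variation. So the minimum of their densities has mass at least $1/2$. Given $\sigma_j$, the observation $y_t$ is independent of the past. Since $(\hat x-m_+)^2+(\hat x-m_-)^2\ge(m_+-m_-)^2/2$, the excess loss is at least $S/8$. The total is at least
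\[
\frac{knS}8\ge\frac k{528}\Big(\frac\gamma{\chi+1/n}-2B^2\Big).
\]
Some fixed $\sigma$ and fixed signal give at least this average. Taking the supremum over admissible pairs completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:consistent}]
We show that $\Lambda_n=o(n)$. Otherwise, since $\gamma\le B^2$, there are admissible pairs $(M_j,\Delta_j)$ with $\chi_j\to0$ and $\gamma_j$ bounded away from zero. Pass to a subsequence along which $\Delta_j$ converges weak-$*$ to some $\Delta$. Approximating $\varphi$ in $L^1$ by continuous functions of compact support shows that $p_{\Delta_j}\to p_\Delta$ and $q_{\Delta_j}\to q_\Delta$ in $L^1$. As $\|p_{\Delta_j}\|_1\le\sqrt{\chi_j}$, we get $\Delta*\varphi=0$. So the Fourier transform of $\Delta$ vanishes near the origin. It is entire, and hence $\Delta=0$. Then $\gamma_j\le B\|q_{\Delta_j}\|_1\to0$, a contradiction.
\end{proof}

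\section{Proof of Theorem \ref{thm:regular} and Corollary \ref{cor:classes}}\label{app:regular}

We keep track of the curvature of $V$, because we will need it again for light tails. Write $D(y,u)=V(y)-V(u)-V'(u)(y-u)$.

\begin{claim}\label{cl:convex}
Let \eqref{eq:regular} hold with $V$ convex and continuously differentiable, and let $n\ge e^{10}$. Suppose that $1\le R\le n$, that $\Pr(|\nu|>R-B)\le1/n$, and that $V'$ is $\lambda$-Lipschitz on $[-R-B,R+B]$ with $\lambda\ge1$. Then
\[
\Lambda_n\le C\sqrt\lambda\,e^{\lambda B^2}(\log n\,\log\log n)^2 .
\]
\end{claim}

\begin{proof}
\emph{Step 1: tangent lines.} Let $u_1=-R$. Given $u_j<R$, let $u_{j+1}$ be the first $u\in(u_j,R]$ with $\min\{D(u,u_j),D(u_j,u)\}=1$, or $R$ if there is none. On $[-R,R]$ we have $D(y,u)\le\lambda(y-u)^2/2$, so every gap but the last has length at least $\sqrt{2/\lambda}$. In particular there are at most $CR\sqrt\lambda$ nodes.

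Let $\ell_j$ be the tangent to $V$ at $u_j$, let $\theta_j$ be its slope, and let $D_j=V-\ell_j\ge0$. We need two properties.
\begin{enumerate}
\item[(a)] For each $y\in[-R,R]$ there is a $j$ with $D_j(y-x)\le2+\lambda B^2$ for all $|x|\le B$.
\item[(b)] For each $y\in\R$, \ $\sum_j\sup_{|x|\le B}e^{-D_j(y-x)}\le C\sqrt\lambda$.
\end{enumerate}
For (a), one of $D_j(u_{j+1})$ and $D_{j+1}(u_j)$ is at most $1$. By convexity, one of $D_j,D_{j+1}$ is at most $1$ on all of $[u_j,u_{j+1}]$. So each $y\in[-R,R]$ has an index $j$ with $D_j(y)\le1$, and then
\[
D_j(y-x)\le D_j(y-x)+D_j(y+x)\le2D_j(y)+\lambda x^2\le2+\lambda B^2 .
\]
For (b), the function $D_j-D_{j+1}=\ell_{j+1}-\ell_j$ is nondecreasing. Except possibly for the last gap, it is at least $1$ on $[u_{j+1},\infty)$ and at most $-1$ on $(-\infty,u_j]$. So the terms from the nodes on either side of $[y-B,y+B]$ are bounded by a geometric series. That interval itself contains at most $C\sqrt\lambda$ nodes, and each contributes at most $1$.

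\emph{Step 2: the weight $1/p$.} Fix an admissible pair. Let
\[
Z_j=\int e^{\theta_jx}\,dM,\qquad M_j=e^{\theta_jx}M/Z_j,\qquad W_j=e^{\ell_j}/Z_j .
\]
By \eqref{eq:regular}, the product $p(y)W_j(y)$ is within a factor $\kappa$ of $\int e^{-D_j(y-x)}\,dM_j(x)$. Since $M_j$ is a probability measure, (a) and (b) give
\begin{equation}\label{eq:weights}
\frac1p\le Ce^{\lambda B^2}\sum_jW_j\ \text{ on }[-R,R],\qquad\sum_jW_j\le\frac{C\sqrt\lambda}p\ \text{ on }\R .
\end{equation}

\emph{Step 3: tilting.} Let $\Delta_j=e^{\theta_jx/2}\Delta/\sqrt{Z_j}$ and $\rho_j=\varphi e^{\ell_j/2}$. Then
\[
\Delta_j*\rho_j=p_\Delta\sqrt{W_j},\qquad(x\Delta_j)*\rho_j=q_\Delta\sqrt{W_j}.
\]
By Cauchy--Schwarz, $\Delta_j$ has total variation at most $1$. Also $\rho_j(y)\le\kappa e^{-V(y)/2}\le Ce^{-|y|/C}$ uniformly in $j$, because $V$ is convex and $e^{-V}$ is integrable. Lemma \ref{lem:conv}, with a constant scale and $L=\log n$, gives
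\[
\int q_\Delta^2W_j\le C(L\log L)^2\Big(\int p_\Delta^2W_j+n^{-2}\Big).
\]
Summing over $j$ and using \eqref{eq:weights},
\[
\int_{-R}^R\frac{q_\Delta^2}p\le C\sqrt\lambda\,e^{\lambda B^2}(L\log L)^2\,(\chi+Rn^{-2}).
\]
The rest of $\gamma$ is at most $B^2\int_{|y|>R}p\le B^2/n$. Since $R\le n$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regular}]
Apply Claim \ref{cl:convex} with $R=C\log n$ and constant $\lambda$. The regret bounds follow from Theorem \ref{thm:char} and $\Lambda_n\le\Lambda_T$.
\end{proof}

\begin{claim}\label{cl:closure}
If $\varphi$ is regular and $Q$ is a probability measure of compact support, then $Q*\varphi$ is regular.
\end{claim}

\begin{proof}
Let $\psi(\theta)=\log\int e^{\theta x}\,dQ$. Its convex conjugate $\psi^*$ is finite only on a bounded set. For bounded $x$ we have $V(y-x)=V(y)-xV'(y)+O(1)$, uniformly in $y$. Hence both $-\log(Q*\varphi)(y)$ and $U(y)=\min_x\{V(y-x)+\psi^*(x)\}$ equal $V(y)-\psi(V'(y))+O(1)$. The infimal convolution $U$ is convex and inherits a Lipschitz derivative from $V$.
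\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:classes}]
For the first part, apply Theorem \ref{thm:regular} to a grid of mesh $1/(GT)$. Then $\log N=O(K\log(GT))$, and rounding to the grid changes the total loss by at most $4B$.

For the second part, the noise is regular by Claim \ref{cl:closure}. For $f:\R^d\to[-B,B]$ and $x\in[-B,B]^d$, let $r_f(x)=\E(x_1-f(x+\nu))^2$, where $\nu$ has $d$ independent noise coordinates. For $t\ge d$, the expected loss of $f$ at time $t$ is $r_f(x_t,\dots,x_{t-d+1})$. The earlier steps cost $O(1)$.

Because of the Gaussian component, $r_f$ extends to an entire function that is bounded on the polydisc of radius $2B$, uniformly in $f$. By Cauchy's estimates, its Taylor coefficients of total degree $j$ in the variables $x/B$ are at most $C2^{-j}$. So $r_f$ is determined on $[-B,B]^d$, to within $O(1/T)$, by $O(\log^dT)$ coefficients rounded to multiples of $T^{-2}$. Keep one filter for each rounded coefficient vector that occurs. This gives $\log N=O(\log^{d+1}T)$, and Theorem \ref{thm:regular} applies.
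\end{proof}

\section{Proof of Theorems \ref{thm:phase}, \ref{thm:bounded}}\label{app:tails}

By Theorem \ref{thm:char}, it suffices to prove the corresponding bounds on $\Lambda_n$. All the lower bounds tend to infinity, so the term $2B^2$ is immaterial. Let $L=\log n$. In the proof of Theorem \ref{thm:phase}, let $V(y)=|y|^\beta$.

\begin{proof}[Proof of Theorem \ref{thm:phase} for $\beta<1$]
Here $|V(y-x)-V(y)|\le B^\beta$ for $|x|\le B$. So $M*\varphi$ is within a constant factor of $e^{-V}$, for every prior $M$ and every $\varphi\in\mathcal N_\beta$. Let $\mu=\min(2\beta,1)$, and define $R$ and $\theta$ by
\[
(2-\mu)R^\beta=L,\qquad\theta=\mu R^{\beta-1}.
\]
The function $s^\beta-\mu s$ is maximized at $s^*=(\beta/\mu)^{1/(1-\beta)}\in(0,1)$, where its value is $(2-\mu)\alpha$ with $\alpha=\alpha(\beta)$. Consequently,
\begin{equation}\label{eq:heavy}
\theta y\le V(y)\ \ (y\le R),\qquad2V(R)-\theta R=L,\qquad\max_{y\ge0}\,(V(y)-\theta y)=\alpha L,
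\end{equation}
and the maximum is attained at $s^*R$.

\emph{Upper bound.} Fix $\varphi\in\mathcal N_\beta$ and an admissible pair. Let $\Delta'=e^{\theta x/2}\Delta$ and $\rho(y)=e^{\theta y/2}\varphi(y)\one_{|y|\le R}$. Then $\Delta'$ has total variation at most $C$, and $|\rho(y)|\le Ce^{-|y|/R}$. For $|y|\le R-B$,
\[
\Delta'*\rho=e^{\theta y/2}p_\Delta,\qquad(x\Delta')*\rho=e^{\theta y/2}q_\Delta .
\]
For $R-B<|y|\le R+B$ we have $(\Delta'*\rho)^2\le Ce^{\theta R-2V(R)}=C/n$, and farther out $\Delta'*\rho$ vanishes. So \eqref{eq:heavy} gives $\|\Delta'*\rho\|_2^2\le C(\chi+1/n)$. It also gives $1/p\le Cn^\alpha e^{\theta y}$ for $y\ge0$. By Lemma \ref{lem:conv},
\[
\int_0^{R-B}\frac{q_\Delta^2}p\le Cn^\alpha\|(x\Delta')*\rho\|_2^2\le Cn^\alpha(RL\log L)^2(\chi+1/n).
\]
The interval $[-R+B,0]$ is handled by reflection. The rest of $\gamma$ is at most
\[
B^2\int_{|y|>R-B}p\le CRe^{-V(R)}=\frac{CR}n\,e^{V(R)-\theta R}\le CRn^{\alpha-1}.
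\]
Hence $\Lambda_n\le n^\alpha L^C$.

\emph{Lower bound.} Let $R'=\theta^{-1/(1-\beta)}\ge R$, so that $V(R')=\theta R'$. In Lemma \ref{lem:embed}, take $M$ uniform on $[-B,B]$, and
\[
u(x)=c\,xe^{-\theta x/2}\one_{|x|\le B},\qquad\rho(y)=c\,n^{-1/2}e^{-\theta y/2}\one_{[0,R']}(y).
\]
The maximum of the concave function $2V(y)-\theta y$ on $[0,R']$ is attained at $R$. Indeed, for $\beta\le1/2$ its derivative vanishes at $R$, while for $\beta>1/2$ the derivative at $R$ is positive and $R'=R$. By \eqref{eq:heavy}, the hypotheses of the lemma hold for small $c$. For $j=0,1$,
\[
((x^ju)*\rho)(y)=c^2n^{-1/2}e^{-\theta y/2}\int_{-B}^Bx^{j+1}\one_{[0,R']}(y-x)\,dx .
\]
For $j=0$ this vanishes unless $y$ is within $B$ of $0$ or $R'$, and there $e^{V(y)-\theta y}\le C$. Thus $\chi_0\le C/n$. For $j=1$ the integral equals $2B^3/3$ on $[B,R'-B]$. Integrating over a unit interval around $s^*R$ gives $\gamma_0\ge cn^{\alpha-1}$. The lemma yields the bound $cn^\alpha$.
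\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phase} for $1\le\beta\le2$]
The function $(1+y^2)^{\beta/2}$ is convex, has a bounded second derivative, and is within $1$ of $|y|^\beta$. So Theorem \ref{thm:regular} applies uniformly on $\mathcal N_\beta$.

For the lower bound at $\beta=1$, let $R=L/2$ and $s(y)=\sin(\pi y/R)\one_{[0,R]}(y)$. In Lemma \ref{lem:embed}, take $M$ uniform on $[-B,B]$, and
\[
u(x)=c\,xe^{-x/2}\one_{|x|\le B},\qquad\rho(y)=c\,e^{-(R+y)/2}s(y).
\]
Then $((x^ju)*\rho)(y)=c^2e^{-(R+y)/2}\int_{-B}^Bx^{j+1}s(y-x)\,dx$. This is supported in $[-B,R+B]$, where $p_0$ is comparable to $e^{-y}$. For $j=0$ the integral is $O(1/R)$, because $s$ is $(\pi/R)$-Lipschitz. For $j=1$ it is bounded below on $[R/3,2R/3]$. Hence $\chi_0\le Ce^{-R}/R$ and $\gamma_0\ge cRe^{-R}$. Since $1/n\le e^{-R}/R$, the lemma yields the bound $cR^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phase} for $\beta>2$]
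The upper bound is Claim \ref{cl:convex} with $R=CL^{1/\beta}$ and $\lambda=CL^{1-2/\beta}$.

For the lower bound, set
\[
R=(L/8)^{1/\beta},\qquad\theta=V'(R),\qquad\lambda=R^{\beta-2},\qquad s=B/4,\qquad\epsilon=e^{-2R^\beta}.
\]
For $|z|\le2B$ we have $c\lambda z^2\le D(R+z,R)\le C\lambda z^2$. Let
\[
w(x)=\one_{3s\le|x|\le4s}+e^{-\lambda}\one_{|x|\le s},\qquad M=Z^{-1}e^{-\theta x}w(x)\,dx,
\]
where the normalizing constant satisfies $s\le Z\le Ce^{\theta B}$. Then
\[
p_0(R+y)=\frac{c_\beta}Z\,e^{-V(R)-\theta y}P(y),\qquad P(y)=\int w(x)\,e^{-D(R+y-x,R)}\,dx .
\]
We have $P(y)\ge c/\sqrt\lambda$ for $3s\le|y|\le4s$, and $P(y)\le Ce^{-c\lambda}$ for $|y|\le s$. Take
\[
u(x)=\epsilon\,xe^{-\theta x/2}\one_{|x|\le s/2},\qquad\rho(R+y)=\epsilon\,e^{-\theta y/2}\one_{|y|\le7s/2}.
\]
Since $\theta$ and $\lambda$ are $o(R^\beta)$, the hypotheses of Lemma \ref{lem:embed} hold for large $n$. The function $(u*\rho)(R+y)$ vanishes unless $3s\le|y|\le4s$, and its modulus is at most $C\epsilon^2e^{-\theta y/2}$. For $|y|\le s$ we have $((xu)*\rho)(R+y)\ge c\epsilon^2e^{-\theta y/2}$. With $A=\epsilon^4Ze^{V(R)}$, it follows that
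\[
\chi_0\le C\sqrt\lambda\,A,\qquad\gamma_0\ge c\,e^{c\lambda}A .
\]
Finally, $A\ge\epsilon^4=1/n$ for large $n$. The lemma yields the bound $ce^{c\lambda}/\sqrt\lambda$, which is at least $\exp(cL^{1-2/\beta})$ after decreasing $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
We show that $c\sqrt n\le\Lambda_n\le C\sqrt n\,L\log L$.

\emph{Upper bound.} We have $|q_\Delta|\le Bp$, and $p$ is supported in a fixed interval. Hence $\gamma\le B\|q_\Delta\|_1\le C\|q_\Delta\|_2$. Also $\|p_\Delta\|_2^2\le\|\varphi\|_\infty\chi$. By Lemma \ref{lem:conv} and the AM--GM inequality,
\[
\gamma\le CL\log L\,(\sqrt\chi+1/n)\le C\sqrt n\,L\log L\,(\chi+1/n).
\]

\emph{Lower bound.} Rescale so that $B=6$ and $|\nu|\le1$. The function $b(z)=\E e^{-z\nu}$ is entire of exponential type. It tends to zero in both directions along the imaginary axis, so it is not the exponential of an affine function. By Hadamard's factorization theorem it has a zero $z_0$, say of multiplicity $r$. This zero is not real, because $b>0$ on $\R$.

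Let $u(x)=c\,\Re(x^{r-1}e^{z_0x})$, with $c>0$ chosen so that $|u|\le1$ on $[-4,4]$. From the identity $\E[(y-\nu)^je^{z(y-\nu)}]=\partial_z^j(e^{zy}b(z))$ we get
\[
u*\varphi=0,\qquad((xu)*\varphi)(y)=c\,\Re\big(b^{(r)}(z_0)e^{z_0y}\big).
\]
The second function does not vanish identically on $[-1,1]$, since $z_0$ is not real.

Let $\epsilon=n^{-1/2}$, and let $Q$ be uniform on $\{2\le|x|\le6\}$. Consider the admissible pair
\[
M=\epsilon\one_{|x|\le4}\,dx+(1-8\epsilon)Q,\qquad\Delta=\epsilon\,u(x)\one_{|x|\le4}\,dx .
\]
The function $p_\Delta$ vanishes unless $3\le|y|\le5$. There $|p_\Delta|\le\epsilon$ and $p\ge(1-8\epsilon)/8$, so $\chi\le C/n$. On $(-1,1)$ we have $p=\epsilon$ and $q_\Delta=\epsilon\,(xu)*\varphi$, so $\gamma\ge c\epsilon$. Therefore $\Lambda_n\ge c\sqrt n$.
\end{proof}

\end{document}
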